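# Delay Thresholds for Jamming Defense Against a Resource-Replenishing Adversary

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Sheng, Abernethy and Liu solved the channel-hopping game against a rechargeable jammer when each attack is observed at once. For collision losses and linear replenishment, we study how much of the user's advantage over blind hopping remains when observations arrive $\Delta$ rounds late. When attacks have two cost levels, we find for every $\Delta$ the exact replenishment rate at which a jammer with a finite initial reserve can make observations worthless over all horizons. This rate is a staircase function if blind hopping puts at most half its weight on the expensive channels. Otherwise it equals the larger cost up to the threshold of the Lovász local lemma, and beyond that threshold it is given, for $\Delta\ge2$, by the rotation number of an explicit circle map. For arbitrary costs and replenishment equal to the mean attack cost, the advantage over $T$ rounds either grows as $\sqrt T$ or is exactly zero for a large enough initial reserve. Some finite delay always produces the second case, and for two cost levels we find the least such delay.**

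## I. Introduction

This paper asks how fresh a user's observations must be to help against a rechargeable jammer. Wang, Sheng, Abernethy and Liu [1], extending the budgeted game of Abernethy and Warmuth [2], showed that for collision losses and linear replenishment a worst-case jammer attacks in an i.i.d. fashion whenever it can afford every channel. Its reserve performs a random walk, and the user gains when the reserve runs low. This rests on immediate observation. If attacks are reported late, the jammer can offset an expensive attack with cheap ones before the user can react. We show that a finite delay can remove the user's entire advantage, and for two cost levels we determine exactly when it does.

Games with an information lag go back at least to Scarf and Shapley [3]. The closest results we know concern hedging with delayed prices [4], [5]. Dolinsky and Zouari [5] showed that delay in the symmetric binomial model replaces a single volatility by an interval starting at zero. This corresponds to the case $r=1/2$ below, where one round of delay suffices. For other weights, the required delay turns out to depend on the arithmetic of $r$. Related forms of cancellation appear in complete mixability [6] and in degenerate sums of finitely dependent variables [7].

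The problem is also tied to the Lovász local lemma. Events on a line with dependence range $\Delta$ and probability at most $\Delta^\Delta/(\Delta+1)^{\Delta+1}$ can be avoided along any finite stretch, and this constant is sharp [8]–[11]. For general dependency graphs past the local lemma's threshold, Haeupler, Saha and Srinivasan [12] bound the number of events that need occur. We need the exact density of events that can be forced on the line, when each event is required only to be independent of the distant past. We know of no earlier determination of this density. Our contributions are as follows.

- For two cost levels, we give the exact replenishment threshold for every delay and all collision losses.
- For arbitrary costs at the balanced replenishment rate, which the asymptotics of [1] leave out, we prove a dichotomy between a $\sqrt T$ advantage and none. We locate the transition exactly for two cost levels. For general costs we give a bound that is tight in the worst case, up to an additive term depending only on the number of channels.

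Section II sets up the game, Section III contains the results, and Sections IV and V give extensions and conclude. The longest construction is in the appendix.

## II. Problem Formulation and Preliminaries

We use the diagonal loss matrix and linear dynamics of [1, Sec. III-C]. Channel $i\in[n]$ has collision loss $c_i>0$ and attack cost $d_i>0$. The null action $0$ costs $d_0=0$. Let $d_{\min}$ and $d_{\max}$ be the extreme channel costs, and assume $D:=d_{\max}-d_{\min}>0$.

**Initialization:** Both players know the losses, the costs, the horizon $T$, the integer delay $\Delta\ge0$, the replenishment rate $\gamma>0$ and the reserve $s_1\ge0$.

**For $t=1,\dots,T$:**

1) The user draws a channel $i_t$, knowing only its own earlier choices and $j_1,\dots,j_{t-\Delta-1}$.
2) The jammer, knowing all earlier rounds, simultaneously draws $j_t\in\{0\}\cup[n]$ subject to $s_{t+1}:=s_t-d_{j_t}+\gamma\ge0$.
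3) The user loses $c_{i_t}$ if $i_t=j_t$.

The game of [1] is the case $\Delta=0$. Put
$$v=\Big(\sum_i 1/c_i\Big)^{-1},\qquad q_i=v/c_i,\qquad q_{\min}=\min_i q_i,\qquad \bar d=\sum_i q_id_i .$$
*Blind hopping*, which draws every $i_t$ independently from $q$, loses $v$ in expectation per attack. Let $V_T$ be the minimax expected total loss. The user's *advantage* is $G_T:=vT-V_T\ge0$, and the *replenishment threshold* is
$$\gamma_\Delta:=\inf\{\gamma:\text{ for some finite }s_1,\ G_T=0\text{ for all }T\}.$$

For a random sequence, $\mathcal F_u$ denotes the $\sigma$-field of its first $u$ terms, trivial for $u\le0$. Atoms are always taken to have positive probability. A sequence $(J_t)$ in $[n]$ is *unpredictable* if
$$\mathbb P(J_t=i\mid\mathcal F_{t-\Delta-1})=q_i\quad\text{for all }i,t. \tag{1}$$
It suffices to check (1) with larger $\sigma$-fields. We define an unpredictable 0–1 sequence of a given mean in the same way. This one-sided condition is weaker than $\Delta$-dependence, and stationarity is not required.

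*Lemma 1:* For a random feasible action sequence $(j_t)$, let $\epsilon_t=1-\min_{i\in[n]}\mathbb P(j_t=i\mid\mathcal F_{t-\Delta-1})/q_i$. Then
$$G_T=v\min\sum_{t\le T}\mathbb E\epsilon_t,$$
where the minimum is over all laws on feasible sequences.

*Proof:* Consider the user strategies whose distribution $w^t$ at round $t$ depends only on $j_1,\dots,j_{t-\Delta-1}$. They form a polytope on which $\Lambda(w,j)=\sum_{t:j_t\ne0}c_{j_t}w^t_{j_t}$ is linear. Against any jammer, such a strategy loses at most $\max_j\Lambda(w,j)$ in expectation.

Conversely, a jammer that draws its whole sequence in advance makes every user lose at least
$$\sum_t\mathbb E\min_i c_i\mathbb P(j_t=i\mid\mathcal F_{t-\Delta-1})=\min_w\mathbb E\Lambda(w,j).$$
The left side is $v\sum_t(1-\mathbb E\epsilon_t)$. The minimax theorem equates the best of the two guarantees. ∎

*Lemma 2:* We have $G_T=0$ for all $T$ if and only if some infinite unpredictable sequence satisfies $\sum_{u\le t}d_{J_u}\le s_1+\gamma t$ for all $t$, almost surely.

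*Proof:* The condition $\epsilon_t=0$ is (1), so Lemma 1 gives the statement for each finite length. Both (1) and the spending bound are closed conditions on finite-dimensional laws. A diagonal subsequence therefore gives an infinite sequence. ∎

In particular $\bar d\le\gamma_\Delta\le\gamma_0=d_{\max}$, since for $\Delta=0$ an unpredictable sequence is i.i.d.

Now fix $\Delta\ge1$ and $r\in(0,1/2]$. For real $x$, define $z_x(y)=1$ for $y\le x$, and
$$z_x(y)=1-r\int_x^y z_x(\lceil u\rceil-\Delta-1)\,du\qquad(y>x).$$
Let $\varphi(x)$ be the first zero of the piecewise linear function $z_x$, or $\infty$ if there is none.

We identify round $t$ with the interval $(t-1,t]$. A *window* $(x,y]$ has first round $a=\lfloor x\rfloor+1$, last round $b=\lceil y\rceil$, overlaps $\ell_t=|(t-1,t]\cap(x,y]|$ and *weights* $\mu_t=r\ell_t$. The numbers $Z_t=z_x(\min\{t,y\})$ satisfy
$$Z_t=1\ \ (t<a),\qquad Z_t=Z_{t-1}-\mu_tZ_{t-\Delta-1}\ \ (a\le t\le b). \tag{2}$$
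This is Shearer's recursion, and the next lemma is his comparison argument [8].

*Lemma 3:* Let $x<y<\varphi(x)$. Suppose $H_t=H_{a-1}>0$ for $t<a$, and $H_t\ge H_{t-1}-\mu_t\max\{H_{t-\Delta-1},0\}$ for $a\le t\le b$. Then $H_t\ge H_{a-1}Z_t>0$ for $t\le b$.

*Proof:* All these $Z_t$ are positive. If $H_u/Z_u$ is nondecreasing for $u<t$, then
$$H_t\ge\frac{H_{t-1}}{Z_{t-1}}(Z_{t-1}-\mu_tZ_{t-\Delta-1})=\frac{H_{t-1}}{Z_{t-1}}Z_t .$$
By induction the ratio is nondecreasing throughout. ∎

*Lemma 4:* Put $r_\Delta=\Delta^\Delta/(\Delta+1)^{\Delta+1}$.

1) If $x\le x'$ and $y\le\varphi(x)$, then $z_{x'}(y)\ge z_x(y)\ge0$. The map $\varphi$ is nondecreasing, and $\varphi(x+1)=\varphi(x)+1$.
2) We have $\varphi(x)\ge x+1/r$, with equality if $(x,x+1/r]$ meets at most $\Delta+1$ rounds.
3) The map $\varphi$ is finite if and only if $r>r_\Delta$. In that case $\tau:=\lim_k\varphi^k(0)/k$ exists, and $|\varphi^k(0)-k\tau|\le1$.

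*Proof:* The sequence $z_{x'}(\min\{t,y\})$ obeys (2) with smaller weights. Lemma 3 and continuity in $y$ give the inequality in 1), and hence monotonicity. The shift identity is immediate. For 2), the slope of $z_x$ before its first zero is at least $-r$, and equals $-r$ during the first $\Delta+1$ rounds.

For 3) it suffices to take $x=0$. While $z_0$ is positive, the ratios $\xi_t=z_0(t)/z_0(t-1)$ satisfy $\xi_t=1-r/(\xi_{t-1}\cdots\xi_{t-\Delta})$, with $\xi_t=1$ for $t\le0$. If $r\le r_\Delta$, induction gives $\xi_t\ge\Delta/(\Delta+1)$, so $z_0$ has no zero. Conversely, if $z_0$ has no zero, the $\xi_t$ are nonincreasing and exceed $r$. Their limit satisfies $r=\xi^\Delta(1-\xi)\le r_\Delta$.

Finally, by 1), $\lceil\varphi^k(0)\rceil$ is subadditive and $\lfloor\varphi^k(0)\rfloor$ is superadditive. So $\tau$ exists and $k\tau$ lies between them. ∎

Thus $\varphi$ is the lift of a circle map, and $\tau$ is its Poincaré rotation number.

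## III. Threshold Results

We say there are *two cost levels* if every $d_i$, $i\in[n]$, equals $d_{\min}$ or $d_{\max}$. In that case let $p$ be the total $q$-weight of the expensive channels, let $r=\min\{p,1-p\}$, and define $\tau$ from this $r$. For $\Delta\ge1$ put
$$R_\Delta=\Big[\frac1\Delta,1\Big]\cup\Big\{\frac{k}{k\Delta+1}:k=1,2,\dots\Big\}.$$
For arbitrary costs, write $S_t=\sum_{u\le t}(d_{J_u}-\bar d)$. Let $\alpha_m$ be the least variance of $S_m$ over unpredictable sequences, and put $\sigma_\Delta^2=\inf_m\alpha_m/m$.

*Theorem 1:*

1) With two cost levels and $\Delta\ge1$, the infimum defining $\gamma_\Delta$ is attained, and $\gamma_\Delta=d_{\min}+D\rho$, where
$$\rho=\begin{cases}\min\{p'\in R_\Delta:p'\ge p\},&p\le1/2,\\ 1,&p>1/2,\ r\le r_\Delta,\\ 1-1/\tau,&p>1/2,\ r>r_\Delta,\ \Delta\ge2,\\ 1-1/K,&p>1/2,\ r>r_\Delta,\ \Delta=1.\end{cases}$$
Here $K=\lceil\pi/\theta\rceil-2$ with $\theta=\arccos\frac1{2\sqrt r}$.

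2) With arbitrary costs, $\Delta\ge0$ and $\gamma=\bar d$, there are two possibilities. If $\sigma_\Delta=0$, then $G_T=0$ for all $T$ whenever $s_1\ge3\Delta D$. If $\sigma_\Delta>0$, then for each fixed $s_1$,
$$G_T\sim\frac{v\sigma_\Delta}{\bar d}\sqrt{\frac{2T}{\pi}}\qquad(T\to\infty).$$

3) With two cost levels and $\Delta\ge1$, we have $\sigma_\Delta=0$ if and only if $r\in R_\Delta$. With arbitrary costs, $\sigma_\Delta=0$ whenever
$$\Delta\ge\min\{2\lceil1/q_{\min}\rceil-1,\ 1/q_{\min}+4n^2\}.$$
For every $q$ there are costs such that $\sigma_\Delta>0$ for all $\Delta<1/q_{\min}-1$.

By part 3, the least delay with $\sigma_\Delta=0$ for two cost levels is $\lceil1/r\rceil$ if $r$ is irrational, and $\lceil(l-1)/k\rceil$ if $r=k/l$ in lowest terms.

### A. Lower bounds on the jammer's spending

In this subsection and the next, $\Delta\ge1$, $(X_t)$ is a 0–1 sequence, and $N_t=X_1+\dots+X_t$. We first show that an unpredictable sequence must sometimes contain many ones.

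*Lemma 5:* If $X$ is unpredictable with mean $r\le1/2$, and $N_t\le\lambda t+C$ almost surely for all $t$, then $\lambda\ge\min\{r'\in R_\Delta:r'\ge r\}$.

*Proof:* Taking expectations gives $\lambda\ge r$, which settles the case $r\ge1/\Delta$. Otherwise let $k\ge1$ be least with $k/(k\Delta+1)\ge r$, and put $m=(k-1)\Delta+1$. Then $rm>k-1$.

Given any atom of $\mathcal F_t$, rounds $t+\Delta+1,\dots,t+\Delta+m$ contain $rm$ ones in expectation. Hence they contain at least $k$ ones with positive probability. Repeating this every $m+\Delta=k\Delta+1$ rounds gives $\lambda\ge k/(k\Delta+1)$. ∎

The sequence must also sometimes contain few ones. Restarting the local lemma on separate blocks wastes rounds between the blocks. We avoid that loss by tracking a conditional expectation at fractional times.

*Lemma 6:* Let $X$ be unpredictable with mean $r\le1/2$.

1) If $r\le r_\Delta$, then $\mathbb P(N_t=0)>0$ for all $t$.
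2) If $r>r_\Delta$, then $\mathbb P(N_{\lfloor\varphi^k(0)\rfloor}\le k)>0$ for all $k$.
3) If $\Delta=1$ and $r>1/4$, then $K=\lceil\varphi(0)\rceil$, and $\mathbb P(N_{kK}\le k)>0$ for all $k$.

*Proof:* Extend $N_t$ to $N(y)$, $y\ge0$, by linear interpolation. Let $g(y)$ be the least value of $\mathbb E[N(y)\mid\mathcal F_{\lceil y\rceil-\Delta-1}]$ over atoms. Then $g(0)=0$. Also $g$ is left-continuous, being a minimum of finitely many affine functions on each round. We claim that for integers $k\ge0$,
$$g(x)\le k\ \text{ and }\ x<y<\varphi(x)\quad\Longrightarrow\quad g(y)<k+1. \tag{3}$$

Suppose instead that $g(y)\ge k+1$. Use the notation of the window $(x,y]$, and put $u_0=b-\Delta-1$. Condition throughout on an atom attaining $g(x)$. After this conditioning we have
$$\mathbb EN(x)\le k,\qquad \mathbb E[N(y)\mid\mathcal F_{u_0}]\ge k+1,\qquad \mathbb E[X_t\mid\mathcal F_{t-\Delta-1}]=r\quad(t\ge a).$$
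Let $\zeta\le\infty$ be the round of the $(k+1)$st one. For integers $u\le b$, define
$$Q_u=\sum_{t>u}\ell_tX_t\mathbf 1(\zeta>t-\Delta-1),\qquad H_u=\mathbb EQ_u .$$
Then $H_u$ is constant for $u<a$, $H_b=0$, and
$$H_{t-1}-H_t=\mu_t\,\mathbb P(\zeta>t-\Delta-1)\qquad(a\le t\le b). \tag{4}$$

On the event $\{\zeta>u_0\}\in\mathcal F_{u_0}$, we have $Q_{a-1}+N(x)=N(y)$. On its complement, $Q_{a-1}+N(x)\ge N(\max\{x,\zeta\})\ge k+1$. Taking expectations gives $H_{a-1}\ge1$.

Next let $a\le u\le u_0$. On $\{u<\zeta\le u_0\}$, the term $t=\zeta$ gives $Q_u\ge1$. On $\{\zeta>u_0\}$ we have $Q_u=N(y)-N_u\ge N(y)-k$, whose conditional mean given $\mathcal F_{u_0}$ is at least $1$.

Together these give $H_u\ge\mathbb P(\zeta>u)$ for every $u\le u_0$. By (4), Lemma 3 applies and yields $H_b>0$. This contradiction proves (3).

If $\varphi=\infty$, then (3) gives $g(t)<1$ for all $t$, proving 1). Otherwise, left-continuity and induction give $g(\varphi^k(0))\le k$, proving 2).

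For 3), solving (2) gives $z_0(t)=r^{(t+1)/2}\sin((t+2)\theta)/\sin\theta$ at integers $t\ge-1$. Hence $\lceil\varphi(0)\rceil=K$. Given an atom of $\mathcal F_t$, let $H_u$ now be the conditional probability that $X_{t+2}=\dots=X_{t+1+u}=0$, with $H_u=1$ for $u\le0$. Unpredictability gives $H_u\ge H_{u-1}-rH_{u-2}$, so $H_{K-1}>0$ by Lemma 3. Thus, after any history, the next $K$ rounds sum to at most $1$ with positive probability. Repeating this proves 3). ∎

### B. Matching jamming strategies

*Lemma 7:* Let $r_\Delta<r\le1/2$. There is an unpredictable sequence of mean $r$ such that every interval of $L$ rounds contains at least $L/\tau-C$ ones if $\Delta\ge2$, and at least $L/K-C$ ones if $\Delta=1$. Here $C$ depends only on $r$ and $\Delta$. If $r\in R_\Delta$, the sequence can be chosen with $|N_t-rt|<1$ for all $t$.

The proof is in the appendix. For $\Delta\ge2$ it places a one in each window $(\varphi^{k-1}(0),\varphi^k(0)]$. The difficulty is that consecutive windows usually share a round. They must never both use it, and the way they avoid each other must not help the user predict later attacks.

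*Proof of Theorem 1, part 1:* In an unpredictable channel sequence, the indicators of either cost class are unpredictable. Conversely, given such indicators, we obtain an unpredictable channel sequence by drawing each channel independently from $q$ conditioned on its class. By Lemma 2, we must therefore find the least $\rho$ for which the number of expensive attacks can be kept below $\rho t+O(1)$ almost surely.

Suppose $p\le1/2$, and let $X$ mark expensive attacks. Lemma 5 gives the lower bound $p'=\min(R_\Delta\cap[p,1])$. Since $1/2\in R_\Delta$, we have $r_\Delta<1/(\Delta+1)\le p'\le1/2$. Take the sequence of mean $p'$ from the last assertion of Lemma 7, and retain each one independently with probability $p/p'$. The result is unpredictable with mean $p$, and has fewer than $p't+1$ ones by round $t$.

Suppose $p>1/2$, and let $X$ mark cheap attacks. Lemmas 6 and 4 give the lower bounds. Lemma 7 attains them if $r>r_\Delta$, and an i.i.d. sequence attains $\rho=1$ otherwise. ∎

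*Example.* Take $c=(1,3)$ and $d=(2,1)$, so that $r=1/4$ and $\bar d=7/4$. For $\Delta=2$, recursion (2) gives $\varphi(0)=9/2$ and $\varphi(9/2)=9$. Hence $\tau=9/2$, and the jammer can guarantee two cheap attacks per nine rounds but no higher rate. The thresholds are
$$\gamma_0=\gamma_1=2,\qquad\gamma_2=16/9,\qquad\gamma_\Delta=7/4\quad(\Delta\ge3).$$
Exchanging the two costs gives $\gamma_0=2$, $\gamma_1=3/2$, $\gamma_2=4/3$, and $\gamma_\Delta=5/4$ for $\Delta\ge3$.

### C. Asymptotics at the balanced rate

We return to arbitrary costs. Call a sequence in $[n]$ *relaxed* if it satisfies (1) for $t>\Delta$. Following Gordin's method of martingale approximation [13], put $M_t=\mathbb E[S_{t+\Delta}\mid\mathcal F_t]$. For a relaxed sequence this is a martingale, and $|M_t-S_t|\le\Delta D$.

Let $\beta_m$ be the least value of $\operatorname{Var}M_m$ over relaxed sequences of length $m+\Delta$. It is attained by compactness. Given an atom of $\mathcal F_t$, the continuation of a relaxed sequence is again relaxed, so
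$$\operatorname{Var}(M_{t+m}\mid\mathcal F_t)\ge\beta_m. \tag{5}$$

*Lemma 8:* Both $\alpha_m/m$ and $\beta_m/m$ tend to $\sigma_\Delta^2$. If $\sigma_\Delta=0$, some infinite unpredictable sequence has $|S_t|\le3\Delta D$ for all $t$.

*Proof:* Concatenating independent sequences shows that $\alpha_m$ is subadditive, so $\alpha_m/m\to\sigma_\Delta^2$. Conditioning reduces variance, so $\beta_m\le\alpha_{m+\Delta}$. Deleting the first $\Delta$ terms of a relaxed sequence leaves an unpredictable one, whose sum $S_{m+\Delta}-S_\Delta$ is within $3\Delta D$ of $M_m$. Hence $\sqrt{\alpha_m}\le\sqrt{\beta_m}+3\Delta D$, and $\beta_m/m$ has the same limit.

By (5), $\beta_m$ is superadditive, so $\beta_m\le m\sigma_\Delta^2$. If $\sigma_\Delta=0$, a minimizer has $M_t=M_0$ for all $t\le m$, and therefore $|S_t|\le2\Delta D$ for $t\le m$. Delete its first $\Delta$ terms and let $m\to\infty$ as in Lemma 2. ∎

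We use the following consequence of the martingale invariance principle [14] and Doob's $L^2$ inequality. For each $A$, take a martingale starting at $0$, with increments bounded independently of $A$, whose conditional variances almost surely sum to at least $A$. Stop it when that sum first reaches $A$. Then its expected maximum is $(1+o(1))\sqrt{2A/\pi}$ as $A\to\infty$.

*Proof of Theorem 1, part 2:* The case $\sigma_\Delta=0$ follows from Lemmas 2 and 8. Suppose $\sigma_\Delta>0$, and fix $m$ with $\beta_m>0$.

For the upper bound, the jammer plays independent unpredictable blocks of length $m$ attaining $\alpha_m$. Before each block it idles until its reserve is at least $md_{\max}$. Even a user who is told when the current block began loses $v$ in expectation per attack. Hence $G_T\le v\,\mathbb EI$, where $I$ counts idle rounds.

Let $\Sigma_k$ be the centered cost of the first $k$ blocks. Just before the last idle round, the reserve is $s_1+\bar d(I-1)-\Sigma_k<md_{\max}$ for some $k\le T/m$. Therefore
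$$\bar d\,\mathbb EI\le\mathbb E\max_{0\le k\le T/m}\Sigma_k+O(1)=(1+o(1))\sqrt{\frac{2T\alpha_m}{\pi m}}.$$

For the lower bound, take a minimizer $(j_t)$ in Lemma 1. When $j_t=i\ne0$, retain it with probability $(1-\epsilon_t)q_i/\mathbb P(j_t=i\mid\mathcal F_{t-\Delta-1})$, using independent auxiliary randomness. Replace every action not retained, including every null action, by a fresh sample from $q$.

Given all actions and auxiliary randomness through round $t-\Delta-1$, a retained $i$ occurs at round $t$ with probability $(1-\epsilon_t)q_i$, and a replacement with probability $\epsilon_t$. So the resulting sequence $J$ is unpredictable. The original sequence is feasible, and each replacement adds expected cost at most $\bar d$. Hence
$$\mathbb E\max_{0\le t\le T}S_t\le s_1+\bar d\sum_t\mathbb E\epsilon_t=s_1+\bar d\,G_T/v .$$
Apply the invariance principle to $M_{km}-M_0$, $k\le(T-\Delta)/m$. By (5), the left side is at least $(1-o(1))\sqrt{2T\beta_m/(\pi m)}$. Letting $m\to\infty$ in both bounds completes the proof. ∎

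### D. The critical delay

*Proof of Theorem 1, part 3:* Suppose there are two cost levels. If $r\in R_\Delta$, Lemma 7 keeps $S_t$ bounded, so $\sigma_\Delta=0$. If $\sigma_\Delta=0$, Lemma 8 keeps the count of the rarer class below $rt+O(1)$, and Lemma 5 forces $r\in R_\Delta$.

For the last assertion, give one channel of weight $q_{\min}$ a cost different from a common cost of all the others. Then $r=q_{\min}$, while $\min R_\Delta=1/(\Delta+1)$. The case $\Delta=0$ holds because $D>0$.

For arbitrary costs we give two unpredictable sequences with bounded $S_t$.

First let $m=\lceil1/q_{\min}\rceil$. Take independent uniform variables $U_k$ on $[0,1)$, and use systematic sampling [15]:
$$Y^k_i=\lfloor km(q_1+\dots+q_i)+U_k\rfloor-\lfloor km(q_1+\dots+q_{i-1})+U_k\rfloor .$$
Then $Y^k_i$ is the floor or ceiling of $kmq_i$, its mean is $kmq_i$, and $\sum_iY^k_i=km$. Since $mq_i\ge1$, we have $Y^k_i\ge Y^{k-1}_i$. Fill the $k$th block of $m$ rounds with $Y^k_i-Y_i^{k-1}$ copies of each channel $i$, in uniformly random order. Each term of block $k$ has law $q$ and is independent of blocks $1,\dots,k-2$. Thus (1) holds for $\Delta\ge2m-1$.

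Second, relabel so that $q_1\ge1/n$, and use blocks of length $L=2n^2$. For each $i\ge2$ and $k\ge1$, place an independent uniform point labelled $i$ in $((k-1)/q_i,k/q_i]$. A block receives $Lq_i$ such points on average and never more than $Lq_i+2$. Its total number of points is thus at most $L-Lq_1+2(n-1)\le L$. Pad the labels with copies of channel $1$, and play them in uniformly random order. Each term has law $q$. A block is independent of all blocks ending at least $1/q_{\min}$ before it starts. Thus (1) holds for $\Delta\ge1/q_{\min}+2L$.

In both constructions the count of each channel $i$ stays within a constant of $q_it$, so $\sigma_\Delta=0$. ∎

## IV. Extension and Open Problems

### A. Finite batteries

Suppose the reserve starts at a capacity $B$ and is truncated at $B$ after each round. With two cost levels, $\gamma_\Delta$ is then the threshold for the long-run average loss.

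If $\gamma\ge\gamma_\Delta$, the strategies of Section III-B spend at most $\gamma L+O(1)$ in every interval of $L$ rounds. A large enough $B$ therefore inflicts loss $v$ per round forever.

If $\gamma<\gamma_\Delta$, then for every $B$ the untruncated game with $s_1=B$ has $G_{T_0}>0$ for some $T_0$. Any $T_0$ consecutive actions of the truncated jammer are feasible in that game. By restarting the strategy of Lemma 1 every $T_0$ rounds, the user holds its long-run average loss to $v-G_{T_0}/T_0<v$.

### B. More cost levels

For arbitrary costs and $\Delta\ge1$, the undelayed threshold survives, meaning $\gamma_\Delta=d_{\max}$, exactly when the channels cheaper than $d_{\max}$ have total $q$-weight at most $r_\Delta$. Sufficiency is Lemma 6, part 1. For necessity, raise all the cheaper costs to the second largest value and apply Theorem 1.

The full formula for $\gamma_\Delta$ with three or more cost levels remains open. We also leave open a closed form for $\sigma_\Delta$ when $\Delta\ge1$ and $\sigma_\Delta>0$.

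## V. Concluding Remark

The random walk that the user exploits in [1] is forced on the jammer by immediate observation. Under collision losses and linear replenishment, a long enough finite delay lets the jammer keep its reserve bounded while each attack remains unpredictable. The replenishment rate needed to defeat all use of observations then falls from the largest attack cost to the mean. For two cost levels, Theorem 1 gives this rate at every delay in between.

## Appendix

*Proof of Lemma 7:* For the lower bound on the number of ones, it suffices to construct $X$ with
$$e_t:=\mathbb P(X_t=1\mid\mathcal F_{t-\Delta-1})\le r. \tag{6}$$
Indeed, using independent auxiliary randomness, change a zero at round $t$ to a one with probability $(r-e_t)/(1-e_t)$. The new sequence is unpredictable with mean $r$.

If $\Delta=1$, use (2) for the window $(0,\varphi(0)]$. Independently in each block of $K$ rounds, place a single one, at position $t$ with probability $Z_{t-1}-Z_t=\mu_tZ_{t-2}$. Given that it has not appeared by position $t-2$, its probability of appearing at $t$ is $\mu_t\le r$. This proves (6). The only $r\le1/2$ in $R_1$ is $1/2$, for which the blocks are $01$ and $10$ with equal probability, as required.

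Now let $\Delta\ge2$ and $x_k=\varphi^k(0)$. Window $k$ is $(x_{k-1},x_k]$, and has length at least $1/r\ge2$. We write $a,b,\mu_t$ for its first round, last round and weights. At each round, the weights of all windows sum to $r$.

*Step 1: a family of laws on each window.* Suppose $x_{k-1}$ is not an integer. Then $0<\mu_a<r$, $\mu_{a+1}=r$ and $b\ge a+2$. Replace the first two weights in (2) by $\omega,\omega'$. For $t\le a+1$, this changes $Z_t$ by
$$-(\omega-\mu_a)\mathbf 1(t\ge a)-(\omega'-r)\mathbf 1(t\ge a+1).$$
The rest of the recursion is linear. For $u\in\{a,a+1\}$, its solution with initial values $\mathbf 1(t\ge u)$ stays at $1$ through round $u+\Delta$ and ends at $z_{u+\Delta}(x_k)$. The original terminal value was $0$, so the new one is
$$-(\omega-\mu_a)W-(\omega'-r)W',\qquad W=z_{a+\Delta}(x_k),\quad W'=z_{a+\Delta+1}(x_k).$$

Since $x_k\le\varphi(a+\Delta)$, Lemma 4 gives $0\le W\le W'$. Choose $\eta\in[0,1]$ with $W=\eta W'$. Call $h$ *admissible* if $-1\le h\le r/(2\mu_a)$, and set
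$$\mu_a(h)=(1+h)\mu_a,\qquad\mu_{a+1}(h)=r-\eta h\mu_a\ge r/2,\qquad\mu_t(h)=\mu_t\quad(t\ge a+2).$$
These weights are nonnegative and leave the terminal value at $0$. If $x_{k-1}$ is an integer, admit only $h=0$, with the original weights.

For admissible $h$, define $Z^h_t=1$ for $t<a$, and
$$Z_t^h=\max\{Z^h_{t-1}-\mu_t(h)Z^h_{t-\Delta-1},\,0\}\qquad(a\le t\le b).$$
This sequence is nonincreasing. It agrees with the untruncated one until that first becomes nonpositive, so $Z^h_b=0$. Hence $\pi^h_t=Z^h_{t-1}-Z^h_t$ is a probability law on $\{a,\dots,b\}$, and
$$\pi^h_t\le\mu_t(h)Z^h_{t-\Delta-1},\quad\text{with equality if }Z^h_t>0. \tag{7}$$

*Step 2: linking the windows.* Start with $h_1=0$. Given the earlier choices, draw $\zeta_k$ from the law $\pi=\pi^{h_k}$ on window $k$. If $x_k$ is an integer, put $h_{k+1}=0$. Otherwise round $b$ is shared with the next window, and we put
$$h_{k+1}=\begin{cases}-1,&\zeta_k=b,\\ \pi_b/\pi_{b-1},&\zeta_k=b-1,\\ 0,&\zeta_k\le b-2.\end{cases}$$

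We check admissibility in this case. The window has length at least $2$, so $b\ge a+2$. Therefore $\mu_{b-1}(h_k)\ge r/2$ and $\mu_b(h_k)=\mu_b$. If $\pi_b>0$, then (7) is an equality at $b-1$, which gives $\pi_{b-1}>0$ and $\pi_b/\pi_{b-1}\le2\mu_b/r$. The next window has first weight $r-\mu_b$, and
$$(2\mu_b/r)(r-\mu_b)\le r/2 .$$
So $h_{k+1}$ is admissible. Its definition also gives
$$\mathbb E\big[h_{k+1}\mid\zeta_1,\dots,\zeta_{k-1},\min\{\zeta_k,b-1\}\big]=0. \tag{8}$$

If $\zeta_k$ takes the shared round, the next window gives that round weight zero. Hence $\zeta_1<\zeta_2<\cdots$. Let $X$ have its ones at these rounds. Since $x_{k-1}<\zeta_k<x_k+1$ and $|x_k-k\tau|\le1$, every interval of $L$ rounds contains at least $L/\tau-O(1)$ ones.

*Step 3: verifying (6).* Fix a round $t$ of window $k$, and put $u=t-\Delta-1$. It suffices to prove $\mathbb P(\zeta_k=t\mid\mathcal F_u)\le\mu_t$ and then sum over windows.

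Suppose $t\ge a+2$ or $x_{k-1}$ is an integer. The $\sigma$-field generated by $\zeta_1,\dots,\zeta_{k-1}$ and $\min\{\zeta_k,u+1\}$ contains $\mathcal F_u$. Given this $\sigma$-field, the probability that $\zeta_k=t$ is zero on $\{\zeta_k\le u\}$. Elsewhere it is $\pi_t^{h_k}/Z_u^{h_k}\le\mu_t$, by (7).

Otherwise $t\in\{a,a+1\}$, and $a$ is the last round of window $k-1$. Since $\Delta\ge2$, we have $u\le a-2$. So $\mathcal F_u$ is contained in the $\sigma$-field $\mathcal G$ generated by $\zeta_1,\dots,\zeta_{k-2}$ and $\min\{\zeta_{k-1},a-1\}$. As $\mu_t(h)$ is affine in $h$, (7) and (8) give
$$\mathbb P(\zeta_k=t\mid\mathcal G)\le\mathbb E[\mu_t(h_k)\mid\mathcal G]=\mu_t .$$
This proves (6).

*Step 4: the case $r\in R_\Delta$.* Every interval $((k-1)/r,k/r]$ meets at most $\Delta+1$ rounds. This is clear if $1/r\le\Delta$. If $1/r=\Delta+1/l$ for an integer $l$, it holds because the left endpoint has fractional part at most $1-1/l$. By Lemma 4, $x_k=k/r$.

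Now $b\le a+\Delta$ in every window, so $W=W'=\eta=1$ and the weights $\mu_t(h)$ sum to $1$. Hence $\pi_t^h=\mu_t(h)$, and $u<a$ throughout Step 3. All the probability bounds in that step are therefore equalities, and $X$ is unpredictable without any added ones. Finally, $(k-1)/r<\zeta_k\le\lceil k/r\rceil$ gives $\lfloor rt\rfloor\le N_t\le\lceil rt\rceil$. ∎
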